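# One Bilinear Identity Explains Why Firms Trade Accuracy for Correlation in Personalized Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

Competing firms can profit from making *the same mistakes*. In a duopoly model of personalized pricing, Jo, Creel, Wilson and Raghavan showed that firms may prefer an equilibrium with correlated algorithms to one with more accurate, independent algorithms. We give a shorter proof. Once we record whether each firm is *right*, rather than what it predicts, profit is a bilinear function of two bits, and the theorem reduces to the signs of three differences. The argument also yields *(1)* the exact amount of accuracy that firms will give up and *(2)* brief proofs of the companion theorems on consumer welfare and price sensitivity.

## 1. Introduction

A firm that targets discounts with an algorithm will sometimes misjudge a customer. The cost of that error depends on whether its competitor makes it too. For example, a firm that charges full price is undercut only if its rival sends a coupon to the same person. Firms therefore care about how their algorithms' errors overlap, as well as how often those errors occur.

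How much accuracy is that overlap worth? Jo, Creel, Wilson and Raghavan (2025), henceforth JCWR, proved that it is worth a positive amount when consumers are sufficiently price sensitive. Their main result (their Theorem 5.3) lets firms choose between a correlated algorithm and a slightly better independent one. Both symmetric choices are equilibria, and the less accurate one pays more.

**The existing proof.** JCWR's argument has four parts. They compare profits across correlation levels by summing over eight outcomes. They deduce that correlating is a strict equilibrium at equal accuracies. They show that independence is an equilibrium by constructing a randomized strategy that simulates the weaker algorithm and verifying its posteriors. Finally, they perturb the accuracy and apply continuity to two payoff comparisons.

**Our contributions.** We replace these parts with one identity, read from a four-row table (Lemma 3.1). It orders the payoffs of the algorithm-choice game:

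$$
\text{both correlated}\;>\;\text{both independent}\;\ge\;\text{either mismatched choice}.
$$

This ordering contains all three claims of the theorem. Its proof needs no simulation, posterior calculation or perturbation. Only the first inequality limits the accuracy gap, and it is an explicit quadratic, so we obtain the exact range (Theorem 5.1). The same table proves JCWR's other two theorems (Theorems 4.1 and 4.2). We assume none of their results.

## 2. Related Work

**Homogeneous pricing algorithms.** The model and the qualitative statements of all three theorems are due to JCWR. Two of our ingredients also appear in their proofs. The coefficient we call $\kappa$ emerges from the cancellation in their Theorem 4.2. The strategy of reversing an algorithm's advice is one component of the random mixture in their Lemma 5.1; we use it by itself. Our comparisons and numbering refer to the March 2025 arXiv version, which contains the only proofs known to us. We have not examined the appendix of the NeurIPS 2025 version.

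**Dependence with fixed marginals.** It is classical that the effect of correlation on an expectation is governed by the mixed differences of the integrand (Epstein & Tanny, 1980; Tchen, 1980; see also Meyer & Strulovici, 2012). We use the elementary two-bit case, and we keep the linear terms so that accuracy can vary too.

**Competition with imperfect predictions.** Kleinberg and Raghavan (2021) study the choice between shared and independent algorithms in hiring. Gafni, Gradwohl and Tennenholtz (2024) use a signal structure like the one here to study prediction sharing. Einav and Rosenfeld (2025) describe model-choice games through accuracies and discrepancies. Chen, Narasimhan and Zhang (2001) ask, in a different pricing model, when a firm gains from its rival's accuracy. An effect of that kind is what lets us merge JCWR's two payoff comparisons into one.

## 3. Model

We work in JCWR's model. Two firms sell the same good at zero cost, and each offers a consumer a price $H$ or $L$, where $H>L>0$. With probability $\theta$ the consumer has type $\tau_H$, meaning a valuation of at least $H$. Otherwise she has type $\tau_L$, meaning a valuation in $[L,H)$. We write the mean valuations of the two types as $H+\delta_H$ and $L+\delta_L$, so $\delta_H,\delta_L\ge0$.

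**Consumer behavior.** A consumer buys one unit if some offer is at most her valuation, and she never pays more than her valuation. Ties are split evenly. A $\tau_H$ consumer who sees two different prices pays the higher one with probability $\sigma\in[0,\frac12]$. Consumer welfare $W$ is expected valuation minus price, counting zero when there is no sale.

**Firms' utility and information.** Firm $j$'s utility $\Pi_j$ is its expected profit. It observes a prediction $p_j\in\{0,1\}$, where $1$ stands for $\tau_H$. Let

$$
X=\mathbf 1[p_1\text{ is correct}],\qquad Y=\mathbf 1[p_2\text{ is correct}].
$$

The pair $(X,Y)$ is independent of the consumer's type. Its law is determined by accuracies $a_1,a_2\in[\frac12,1]$ and a correlation parameter $\rho\in[0,1]$:

$$
\mathbb E X=a_1,\qquad \mathbb E Y=a_2,\qquad q:=\mathbb E[XY]=a_1a_2+\rho A, \tag{1}
$$

where $A=\min(a_1,a_2)-a_1a_2$. This is exactly the distribution tabulated in JCWR's Appendix A. Note that $A\ge0$, with $A>0$ if and only if $a_1,a_2<1$.

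**Equilibrium concept.** A pricing strategy maps predictions to prices. The strategy $s^*$ follows the algorithm: $s^*(1)=H$ and $s^*(0)=L$. The profile $(s^*,s^*)$ is a Bayes Nash equilibrium (BNE) if neither firm gains by switching to another map. As in JCWR, payoffs are evaluated at $(s^*,s^*)$, under the **standing assumption** that the parameters make this profile a BNE.

**The identity.** Define

$$
\begin{aligned}
\alpha&=\theta\sigma H+(1-\theta)L-\tfrac12\theta L, &\qquad \kappa&=\tfrac12\big[\theta(1-2\sigma)(H-L)-(1-\theta)L\big],\\
\beta&=\theta(\tfrac12-\sigma)L, & \lambda&=\theta(1-2\sigma)(H-L)+(1-\theta)\delta_L .
\end{aligned}
$$

**Lemma 3.1.** *Suppose both firms play $s^*$ and $(X,Y)$ is independent of the type, with arbitrary moments $\mathbb EX=a_1$, $\mathbb EY=a_2$ and $\mathbb E[XY]=q$. Then*

$$
\Pi_1=\tfrac12\theta L+\alpha a_1+\beta a_2+\kappa q, \tag{2}
$$

*and $\Pi_2$ is obtained by exchanging $a_1$ and $a_2$. Consumer welfare is also affine in $(a_1,a_2,q)$, and its coefficient on $q$ is $-\lambda$.*

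Three signs are immediate: $\beta\ge0$, $\lambda\ge0$, and $\alpha+\beta=\theta\sigma(H-L)+(1-\theta)L\ge0$. For $\theta>0$ and $R=H/L$, we also have

$$
\kappa=\theta(H-L)(\sigma^*-\sigma),\qquad\text{where }\ \sigma^*=\frac{R\theta-1}{2\theta(R-1)} \tag{3}
$$

is JCWR's threshold. We take $\theta>0$ whenever $\sigma^*$ appears. Appendix A contains the proofs of the lemma and the three theorems.

## 4. Main Results

We first hold accuracy fixed, so that correlation acts only through $q$, the probability that both firms are right.

**(1) Consumers lose from correlation at a constant rate.**

**Theorem 4.1** (JCWR, Theorem 4.1). *With all other parameters fixed, $W(\rho)=W(0)-\rho A\lambda$. Thus consumer welfare is weakly decreasing in $\rho$. It is strictly decreasing exactly when $a_1,a_2<1$ and $\lambda>0$.*

To interpret $\lambda$, take two consumers of the same type with offers $(H,L)$ and $(L,H)$. Correlation turns these offers into $(H,H)$ and $(L,L)$. If the type is high, the expected number who pay full price rises from $2\sigma$ to $1$. If the type is low, one of the two sales disappears. These are the two terms of $\lambda$.

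**(2) Firms gain from correlation when consumers are price sensitive.**

**Theorem 4.2** (JCWR, Theorem 4.2). *Let $a_1,a_2<1$. Raising the correlation from $\rho_A$ to $\rho_B>\rho_A$ changes each firm's utility by $(\rho_B-\rho_A)A\kappa$. This change is positive if $\sigma<\sigma^*$ and nonpositive otherwise.*

In the same exchange of offers, the firms share the extra revenue from high types and the lost sale to low types. At $\sigma=\sigma^*$ the two cancel.

## 5. Strategic Choice of Algorithms

We now let firms pick their algorithms before they set prices.

### 5.1. Model

Each firm chooses a correlated algorithm $c$ with accuracy $a_c$ or an independent algorithm $i$ with accuracy $a_i$. If both choose $c$, then $\rho=\rho_c>0$. Otherwise $\rho=0$. The resulting game is symmetric:

| | Firm 2 chooses $c$ | Firm 2 chooses $i$ |
|---|:-:|:-:|
| **Firm 1 chooses $c$** | $(E_{cc},E_{cc})$ | $(E_{ci},E_{ic})$ |
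| **Firm 1 chooses $i$** | $(E_{ic},E_{ci})$ | $(E_{ii},E_{ii})$ |

*Correlation*, the profile $(c,c)$, is a pure Nash equilibrium (PNE) when $E_{cc}\ge E_{ic}$. *Independence*, the profile $(i,i)$, is a PNE when $E_{ii}\ge E_{ci}$.

We take $a_c<1$, as JCWR's proof does through their Theorem 4.2. At $a_c=1$ there are no errors to correlate and no better algorithm to give up.

### 5.2. Results

Let $q_c=a_c^2+\rho_c a_c(1-a_c)$, and define the quadratic

$$
g(a)=\kappa(q_c-a^2)-(\alpha+\beta)(a-a_c).
$$

**Theorem 5.1** (JCWR, Theorem 5.3, with the exact range). *Let $\sigma<\sigma^*$ and $a_c\in[\frac12,1)$. Then $g$ has a unique positive root $\bar a$, and $a_c<\bar a\le\sqrt{q_c}<1$. For every $a_i\in[a_c,\bar a)$, under the standing assumption,*

$$
E_{cc}>E_{ii}\ge\max(E_{ic},E_{ci}).
$$

*Hence correlation and independence are both PNE, and both firms have strictly higher utility under correlation. For $a_i\ge\bar a$, we have $E_{cc}\le E_{ii}$.*

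Each comparison has an economic reading. A firm gains from its rival's accuracy, which gives $E_{ii}\ge E_{ic}$. A firm that is willing to follow an independent algorithm gains from that algorithm's accuracy, which gives $E_{ii}\ge E_{ci}$. Below $\bar a$, these gains together are worth less than correlation.

The proof uses the standing assumption only once, in the pricing game that follows $(i,i)$. Appendix B shows that it cannot be dropped, and gives a condition at $a_c$ that guarantees it for nearby $a_i$.

For JCWR's example $\theta=0.75$, $H/L=3$, $\sigma=0.1$, $\rho_c=1$ and $a_c=0.6$, the equation $g(a)=0$ becomes $19a^2+16a=21$. Thus $\bar a=(\sqrt{463}-8)/19\approx0.711$, slightly below the value $0.72$ quoted in the discussion of their Figure 2.

## 6. Discussion

**Firms prefer a weaker algorithm only if it makes them jointly right more often.** Since $\bar a\le\sqrt{q_c}$, the preference for correlation in Theorem 5.1 requires $a_i^2<q_c$. Since also $q_c\le a_c$, the accuracy given up is less than

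$$
\sqrt{a_c}-a_c\le\frac{\sqrt2-1}{2}\approx0.207,
$$

whatever the prices and the consumer population.

**The welfare theorem needs no conditioning.** JCWR's proof of their Theorem 4.1 asserts that welfare conditional on $p_1=p_2$ does not depend on $\rho$. That step fails in general. With $\theta=1$ and $a_1=a_2=\frac34$, this conditional welfare is $\delta_H+\frac1{10}(H-L)$ at $\rho=0$ and $\delta_H+\frac14(H-L)$ at $\rho=1$. Their monotonicity conclusion is nonetheless correct, and our proof avoids the step.

Our argument relies on there being two firms and on correctness being independent of type. We do not treat JCWR's extensions to brand loyalty and to $n$ firms.

## A. Proofs

### A.1. Proof of Lemma 3.1

Given $(X,Y)$, the type is still $\tau_H$ with probability $\theta$. Averaging over the type gives firm 1's profit $u$ and the consumer's surplus $\theta\delta_H+w$:

| $(X,Y)$ | Offers to $\tau_H$ | Offers to $\tau_L$ | $u$ | $w$ |
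|:-:|:-:|:-:|---|---|
| $(0,0)$ | $(L,L)$ | $(H,H)$ | $\theta L/2$ | $\theta(H-L)$ |
| $(1,0)$ | $(H,L)$ | $(L,H)$ | $\theta\sigma H+(1-\theta)L$ | $\theta(1-\sigma)(H-L)+(1-\theta)\delta_L$ |
| $(0,1)$ | $(L,H)$ | $(H,L)$ | $\theta(1-\sigma)L$ | $\theta(1-\sigma)(H-L)+(1-\theta)\delta_L$ |
| $(1,1)$ | $(H,H)$ | $(L,L)$ | $\theta H/2+(1-\theta)L/2$ | $(1-\theta)\delta_L$ |

Every function of two bits satisfies

$$
f(X,Y)=f_{00}+(f_{10}-f_{00})X+(f_{01}-f_{00})Y+(f_{11}-f_{10}-f_{01}+f_{00})XY .
$$

For $u$, the four coefficients are $\theta L/2$, $\alpha$, $\beta$ and $\kappa$. For $w$, the last coefficient is $-\lambda$. Taking expectations proves the claims about $\Pi_1$ and $W$. Exchanging the firms gives $\Pi_2$. ∎

### A.2. Proofs of Theorems 4.1 and 4.2

By (1), raising $\rho$ by $\Delta$ leaves $a_1,a_2$ unchanged and raises $q$ by $\Delta A$. By Lemma 3.1, welfare changes by $-\Delta A\lambda$ and each firm's utility changes by $\Delta A\kappa$. The signs follow from $\lambda\ge0$, from (3), and from the fact that $A\ge0$ is positive exactly when $a_1,a_2<1$. ∎

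### A.3. Proof of Theorem 5.1

Write $a=a_i\ge a_c$. By (3), $\kappa>0$. Substituting into (2) and subtracting gives

$$E_{cc}-E_{ii}=g(a), \tag{4}$$

$$E_{ii}-E_{ic}=(a-a_c)(\beta+\kappa a), \tag{5}$$

$$E_{ii}-E_{ci}=(a-a_c)(\alpha+\kappa a). \tag{6}$$

*Sign of (4).* Since $\kappa>0$ and $\alpha+\beta\ge0$, the quadratic $g$ is strictly decreasing on $[0,\infty)$. Since $a_c^2<q_c<1$, we have $g(a_c)>0\ge g(\sqrt{q_c})$. So $g$ has a unique positive root $\bar a\in(a_c,\sqrt{q_c}\,]$, and (4) is positive exactly when $a<\bar a$.

*Sign of (5).* Both factors are nonnegative.

*Sign of (6).* If $a=a_c$, then (6) is zero. Otherwise $a>\frac12$. In the pricing game after $(i,i)$, firm 1 could reverse its algorithm's advice. This replaces $X$ by $1-X$, so $(a_1,q)$ changes from $(a,\,a^2)$ to $(1-a,\,(1-a)a)$. By (2), the firm would lose $(2a-1)(\alpha+\kappa a)$. This loss is nonnegative because $(s^*,s^*)$ is a BNE. Hence $\alpha+\kappa a\ge0$, and (6) is nonnegative. ∎

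## B. Extension: Verifying the Standing Assumption

JCWR restrict their theorem to parameters at which firms follow their algorithms. This appendix examines that restriction and is not used above.

**The assumption cannot be dropped.** Take $\theta=1$, $\sigma=0$, $H=3$ and $L=2$. Then $\sigma<\sigma^*=\frac12$, but $\alpha+\kappa a=-1+a/2<0$. By (6), $E_{ii}<E_{ci}$ for every $a_i>a_c$.

**It can be checked at a single point.**

**Proposition B.1.** *Let $\sigma<\sigma^*$, and suppose $(s^*,s^*)$ is a strict BNE when $a_1=a_2=a_c$ and $\rho=0$. Then, for all $a_i>a_c$ sufficiently close to $a_c$, it is a BNE after each of the four first-stage profiles.*

*Proof.* Expected profit is a sum of two terms, one for each value of the firm's prediction. So $s^*$ is a best response if changing its price at one prediction never helps. These two changes produce the constant strategies. Against a rival who follows an algorithm of accuracy $b$, always charging $H$ and always charging $L$ earn, respectively,

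$$
\theta H\big(\sigma+(\tfrac12-\sigma)b\big)
\qquad\text{and}\qquad
\theta L\big(\tfrac12+(\tfrac12-\sigma)b\big)+(1-\theta)L\big(1-\tfrac b2\big).
$$

By hypothesis, $s^*$ earns strictly more than both at $(a_1,a_2,\rho)=(a_c,a_c,0)$. Raising $\rho$ to $\rho_c$ leaves these two payoffs unchanged and does not lower (2), which settles $(c,c)$. The other three profiles have $\rho=0$. There all payoffs are polynomials in the accuracies, so the strict inequalities persist for $a_i$ near $a_c$. ∎

The example in Section 5.2 satisfies this hypothesis. With $L=1$, following the algorithm at $(0.6,0.6,0)$ earns $0.786$, while the two constant strategies earn $0.765$ and $0.730$.
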